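# A short proof of the non-robustness of the Bayesian ordinal response model via a scaling approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinal response model is a standard tool for regression with an ordered categorical outcome. Momozaki and Nakagawa (2023) state that no link function allows its posterior to ignore extreme outliers. In this article, we give a short and complete proof. We compare the likelihood of the outliers at two parameter values, so the normalizing constant cancels, and we need only Tonelli's theorem and Jensen's inequality. For every link function, posterior robustness fails under any positive prior. If one outlier lies in an interior category, it fails under any prior, at almost every point where the outlier-free posterior is positive. An example shows that the statement is false if both conditions are dropped.

**Keywords:** Link function; Ordered category; Outlier; Posterior robustness

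## 1 Introduction

Disease stages, ratings and survey answers are usually recorded on an ordered scale. The ordinal response model treats such an outcome as a latent linear regression cut into intervals (McCullagh, 1980; Albert and Chib, 1993). The distribution function of the latent error is called the link function. Since the response is bounded, an observation can become extreme only through its covariates.

The effect of such outliers on maximum likelihood is well studied. Croux et al. (2002) showed that they drive the estimated slope to zero in logistic regression, and Croux et al. (2013) treated ordinal regression. Scalera et al. (2021) described the links with a bounded influence function, and Momozaki and Nakagawa (2022) studied whether it can redescend.

On the Bayesian side, *posterior robustness* means that the posterior converges to the outlier-free posterior as the outliers move away (Desgagné, 2015). Very heavy-tailed errors achieve this in linear regression (Gagnon et al., 2020; Hamura et al., 2022), and Hamura (2023) and Gagnon (2025) gave simpler proofs of such results. In contrast, Pia and Vanhatalo (2026) proved that mixed Poisson regression is not robust to a diverging covariate.

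Theorem 1 of Momozaki and Nakagawa (2023), hereafter MN, states that the ordinal response model lacks posterior robustness for every link with a proper density. Their argument is the only one we know of. It applies the mean value theorem to each outlying factor, rewrites the ratio of marginal likelihoods, and appeals to regular variation. It is incomplete in three places. It needs two finite cutpoints for every outlier, it passes without proof from a product to its factors, and its last step excludes regularly varying densities although the Cauchy density is one.

In this article, we prove the theorem by changing the length of the coefficient vector. At length zero, the likelihood does not see the outliers move, which settles the pointwise statement in a few lines. Multiplying the length by $c>1$ makes the outliers move $c$ times faster, which gives failure almost everywhere. Neither argument uses a density of the link, a tail classification or a limit of marginal likelihoods.

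The idea that integrability is the obstacle is due to MN. The special role of a zero coefficient, and the rescaling of a coefficient against a covariate, appear in Pia and Vanhatalo (2026). Testing integrability by comparing a function with a rescaled copy is classical, as in Cauchy's condensation test and Ermakov's test (Bromwich, 1947). What we add is to average the *logarithm* of the likelihood along the path of the outliers, which handles any number of them under an arbitrary link.

The remaining sections are arranged as follows. Section 2 sets out the model and the outliers. Section 3 states the results and shows why their conditions are needed. Section 4 concludes, and the Appendix contains the proofs.

## 2 Bayesian ordinal response model and its outliers

Let $G$ be any continuous distribution function on $\mathbb R$. This includes every link with a proper density. A response $y\in\{1,\dots,M\}$, $M\ge2$, with covariates $x\in\mathbb R^d$ has probability

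$$
f(y|x;\theta)=G(\delta_y-x^\top\beta)-G(\delta_{y-1}-x^\top\beta).
$$

Here $\delta_0=-\infty$, $\delta_M=\infty$, and $\theta=(\beta,\delta)$ ranges over $\Theta=\mathbb R^d\times\{\delta_1<\dots<\delta_{M-1}\}$. We call $1$ and $M$ the *end* categories and the others *interior*. For data $D=\{(y_i,x_i)\}_{i=1}^n$ and a possibly improper Borel prior density $p:\Theta\to[0,\infty)$, the standard posterior is

$$
p(\theta|D)\propto p(\theta)\prod_{i=1}^n f(y_i|x_i;\theta).
$$

All posteriors under discussion are assumed to exist.

Split the indices into a set $\mathcal K$ of fixed observations, which form the data $D^*$, and a nonempty set $\mathcal L$ of outliers. MN define an outlier by $\delta_{y_i}-x_i^\top\beta=a_i+b_i\omega$, where $b_i\ne0$ and $\omega\to\infty$. The data do not depend on $\theta$, so in terms of the data this says that $y_i$ is fixed and

$$
x_i=\xi_i+\omega v_i,\qquad \xi_i\in\mathbb R^d,\quad v_i\in\mathbb R^d\setminus\{0\}\qquad(i\in\mathcal L).
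$$

Then $b_i=-v_i^\top\beta$. Let $\Theta_0$ be the set of $\theta$ at which every $b_i$ is nonzero. Its complement has Lebesgue measure zero.

Posterior robustness is the property that

$$
\lim_{\omega\to\infty}p(\theta|D)=p(\theta|D^*) \tag{1}
$$

for every $\theta\in\Theta$. Let $E$ be the set of $\theta$ at which $p(\theta|D^*)>0$ and (1) holds. By Bayes' formula,

$$
p(\theta|D)=p(\theta|D^*)\frac{L_\omega(\theta)}{Z_\omega},\qquad
L_\omega(\theta)=\prod_{i\in\mathcal L}f(y_i|\xi_i+\omega v_i;\theta),
$$

where $Z_\omega=\int L_\omega(\theta)\,p(\theta|D^*)\,d\theta$. On $E$ we have $L_\omega/Z_\omega\to1$, so $L_\omega$ is eventually positive at each point of $E$, and

$$
\theta,\theta'\in E\quad\Longrightarrow\quad \frac{L_\omega(\theta')}{L_\omega(\theta)}\to1. \tag{2}
$$

This is the only consequence of (1) that we use.

## 3 Posterior robustness of standard and general posteriors

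### 3.1 Case: standard posterior

Let $k$ be the number of outliers in interior categories.

**Theorem 1.** *The following hold for every link $G$.*

*(i) If the prior is positive on $\Theta$, then posterior robustness fails, whatever the categories of the outliers.*

*(ii) If $k\ge1$, then for every prior, (1) fails at almost every $\theta$ with $p(\theta|D^*)>0$. Moreover, if $(\beta,\delta)\in\Theta_0$ and $L_\omega(\beta,\delta)>0$ for all large $\omega$, then*

$$
\liminf_{\omega\to\infty}\frac{L_\omega(c\beta,\delta)}{L_\omega(\beta,\delta)}\le c^{-k}\qquad\text{for every }c>1. \tag{3}
$$

The proof is in Appendix A.1.1, and the two parts are independent.

Part (i) is the statement of MN for the flat prior, normal priors and all other positive priors. Part (ii) contains the whole setting of their argument, in which every outlier is interior. It assumes nothing about the prior, and it shows failure at points where all $b_i\ne0$. MN state neither condition, but Example 1 below shows that one cannot omit both.

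The reason for (ii) is easiest to see when every $\xi_i=0$. Put $h(\omega)=L_\omega(\beta,\delta)$, so that $L_\omega(c\beta,\delta)=h(c\omega)$. An interior outlier makes $h$ integrable, by (5) below, and

$$
\int_T^\infty h(c\omega)\,d\omega\le\frac1c\int_T^\infty h(\omega)\,d\omega\qquad(T>0).
$$

Thus $h(c\omega)/h(\omega)$ cannot tend to $1$, as (2) would require. For general $\xi_i$, each factor also acquires its own shift, and taking logarithms separates these shifts.

### 3.2 Case: standard posterior with outliers only in end categories

When $k=0$, an outlier becomes either very unlikely or almost certain, depending on the sign of $v_i^\top\beta$. The outliers conflict with $\theta$ only if $L_\omega(\theta)\to0$. At such points, the conclusion of Theorem 1(ii) about (1) persists for all the usual links.

The *tails* of $G$ are the functions $G(-t)$ and $1-G(t)$. A tail $Q$ is *slowly varying* if it is positive and $Q(2t)/Q(t)\to1$ as $t\to\infty$. The probit, logit, log-log, complementary log-log and Student links have no such tail.

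**Theorem 2.** *Suppose that $k=0$ and that neither tail of $G$ is slowly varying. Then for every prior, (1) fails at almost every $\theta$ with $p(\theta|D^*)>0$ and $L_\omega(\theta)\to0$.*

The proof is in Appendix A.1.2. Slowly varying tails do produce exceptions.

**Example 1.** Let $d=1$, let $D^*$ be arbitrary, and take the double-log-Pareto link (see Desgagné and Gagnon, 2019)

$$
G(-t)=1-G(t)=\frac1{2\log(e+t)}\qquad(t\ge0).
$$

It has the proper density $g(t)=\{2(e+|t|)\log^2(e+|t|)\}^{-1}$.

(a) Take one outlier $(y,x)=(1,\omega)$ and the standard normal prior restricted to $\Theta\cap\{\beta>0\}$. Then (1) holds at every $\theta$, so the posterior is robust.

(b) Take two outliers $(1,\omega)$ and $(1,-\omega)$ and the standard normal prior restricted to $\Theta$. Then (1) holds whenever $\beta\ne0$. Hence the failure in Theorem 1(i) can be confined to $\beta=0$, and a proof of (i) in this generality must use those points.

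Both claims are verified in Appendix A.2.

*Remark.* The bound (3) is attained by the link of Example 1. On $\Theta_0$, an interior factor of $L_\omega$ is asymptotic to $(\delta_{y_i}-\delta_{y_i-1})/(2|v_i^\top\beta|\,\omega\log^2\omega)$. An end factor is asymptotic to $1$ or to $1/(2\log\omega)$, according to the sign of $v_i^\top\beta$. The ratio in (3) therefore tends to $c^{-k}$.

### 3.3 Case: general (synthetic) posteriors

MN also construct three divergence-based posteriors and treat their robustness in their Theorems 2–4. For completeness, we run their dominated convergence argument once for all three. For $\alpha,\gamma>0$, write $f_i(y)=f(y|x_i;\theta)$ and

$$
r_{DP,i}=\frac{f_i(y_i)^\alpha}{\alpha}-\frac{\sum_y f_i(y)^{1+\alpha}}{1+\alpha},\qquad
r_{\gamma,i}=\frac{f_i(y_i)^\gamma}{\gamma\{\sum_y f_i(y)^{1+\gamma}\}^{\gamma/(1+\gamma)}}.
$$

The density-power, $\gamma$-synthetic and $\gamma$-general posteriors are proportional to $p(\theta)W(\theta)$, where $W$ is, respectively,

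$$
\exp\Big(\sum_i r_{DP,i}\Big),\qquad\Big(\sum_i r_{\gamma,i}\Big)^{n/\gamma},\qquad\exp\Big(\sum_i r_{\gamma,i}\Big).
$$

For $D^*$, the sums run over $\mathcal K$ and, as in MN, the exponent $n/\gamma$ is unchanged.

Let $A$ be the set of $\theta\in\Theta_0$ at which $f_i(y_i)\to0$ for every $i\in\mathcal L$. MN use these limits implicitly. If every outlier is interior, then $A=\Theta_0$.

**Theorem 3.** *If the prior is proper and gives $A$ probability one, then each of the three posteriors satisfies (1) at every $\theta\in A$.*

The proof is in Appendix A.1.3.

## 4 Conclusion and remarks

We have proved the non-robustness theorem of MN by comparing two parameter values. An interior category is an interval of finite length, so its probability is integrable along the path of an outlier. By (3), $k$ such outliers multiply the posterior odds of $(c\beta,\delta)$ against $(\beta,\delta)$ by at most $c^{-k}+o(1)$ along some sequence $\omega\to\infty$, whatever the link. An end category has infinite length, which leaves room for Example 1.

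Like the theorem of MN, our negative results concern pointwise convergence of densities. They make no claim about weak convergence.

## Appendix

### A.1 Proofs of the theorems in Section 3

#### A.1.1 Proof of Theorem 1

**(i)** Let $w_1,\dots,w_M$ be positive with sum one. Since $G$ is continuous, there are cutpoints with $G(\delta_m)=w_1+\dots+w_m$. At $\theta=(0,\delta)$ we have $f(y|x;\theta)=w_y$ for every $x$. Hence $p(\theta|D^*)>0$ and $L_\omega(\theta)=\prod_{i\in\mathcal L}w_{y_i}$. This product does not depend on $\omega$ and is not constant in $w$. By (2), these points cannot all lie in $E$.

**(ii)** We first prove (3). Suppose that $q>0$ and $L_\omega(c\beta,\delta)\ge qL_\omega(\beta,\delta)>0$ for all large $\omega$. We must show that $q\le c^{-k}$. For $i\in\mathcal L$, put

$$
\ell_i(\omega)=-\log f(y_i|\xi_i+\omega v_i;\beta,\delta)\ge0,\qquad s_i=(c-1)\frac{\xi_i^\top\beta}{v_i^\top\beta}.
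$$

Since $(\xi_i+\omega v_i)^\top(c\beta)=\{\xi_i+(c\omega+s_i)v_i\}^\top\beta$, the supposition reads

$$
\sum_{i\in\mathcal L}\ell_i(c\omega+s_i)\le\sum_{i\in\mathcal L}\ell_i(\omega)-\log q<\infty. \tag{4}
$$

Moving the origin of $\omega$ to $T$ replaces $\xi_i$ by $\xi_i+Tv_i$ and adds $(c-1)T$ to each $s_i$. We may therefore assume that (4) holds for all $\omega\ge0$ and that every $s_i\ge0$. Each $\ell_i$ is then finite and continuous on $[0,\infty)$. We bound the average

$$
H(R)=\frac1R\int_0^R\sum_{i\in\mathcal L}\ell_i(\omega)\,d\omega
$$

from both sides.

*Upper bound.* Let $B=\sum_i\int_0^{s_i}\ell_i$. Using $\ell_i\ge0$ and then averaging (4) over $[0,R]$, we get

$$
H(cR)-\frac B{cR}\le\frac1{cR}\sum_{i\in\mathcal L}\int_{s_i}^{cR+s_i}\ell_i\le H(R)-\log q.
$$

Summing over $R=1,c,\dots,c^{j-1}$ gives $H(c^j)\le-j\log q+H(1)+B/(c-1)$.

*Lower bound.* Let outlier $i$ be interior and let $\varepsilon\sim G$. By Tonelli's theorem,

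$$
\int_0^\infty e^{-\ell_i(\omega)}d\omega
\le\mathbb E\int_{\mathbb R}\mathbf 1\{\delta_{y_i-1}<\varepsilon+\xi_i^\top\beta+\omega v_i^\top\beta\le\delta_{y_i}\}\,d\omega
=\frac{\delta_{y_i}-\delta_{y_i-1}}{|v_i^\top\beta|}=:C_i. \tag{5}
$$

Jensen's inequality gives $\frac1R\int_0^R\ell_i\ge-\log\big(\frac1R\int_0^Re^{-\ell_i}\big)\ge\log(R/C_i)$. The remaining $\ell_i$ are nonnegative, so $H(c^j)\ge kj\log c-O(1)$.

Dividing both bounds by $j$ and letting $j\to\infty$ yields $k\log c\le-\log q$. This proves (3).

Since $c^{-k}<1$, (2) and (3) show that $E\cap\Theta_0$ meets each half-line $\{(t\beta,\delta):t>0\}$ at most once. The set $E$ is Borel, because each $L_\omega/Z_\omega$ is continuous in $\theta$. Integration in polar coordinates for $\beta$ shows that $E$ has measure zero. $\square$

#### A.1.2 Proof of Theorem 2

Let $S=\{\theta\in\Theta_0:L_\omega(\theta)\to0\}$. As above, it suffices to show that $E\cap S$ cannot contain both $(\beta,\delta)$ and $(c\beta,\delta)$ with $c>1$. Suppose that it does.

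At these two points, the $i$th factor of $L_\omega$ has the forms $Q_i(\mu_i+\lambda_i\omega)$ and $Q_i(\mu_i'+c\lambda_i\omega)$, where $Q_i$ is a tail of $G$ and $\lambda_i=\pm v_i^\top\beta\ne0$. If $\lambda_i<0$, both tend to $1$. If $\lambda_i>0$, the second is eventually at most the first. Hence (2) forces the ratio of the two to tend to $1$ for every $i$.

Since $(\beta,\delta)\in S$, some $\lambda_i$ is positive. For that $i$, the tail $Q_i$ is positive and $Q_i(ct+\kappa)/Q_i(t)\to1$, where $\kappa=\mu_i'-c\mu_i$. For large $t$ we have $t\le\sqrt c\,t\le ct+\kappa$, so monotonicity gives $Q_i(\sqrt c\,t)/Q_i(t)\to1$. Iterating $j$ times, with $c^{j/2}\ge2$, gives $Q_i(2t)/Q_i(t)\to1$. This contradicts the assumption on $G$. $\square$

#### A.1.3 Proof of Theorem 3

Let $\theta\in A$ and $i\in\mathcal L$. Since $x_i^\top\beta\to\pm\infty$, the vector $f_i(\cdot)$ tends to a point mass. As $f_i(y_i)\to0$, it follows that $r_{DP,i}\to-1/(1+\alpha)$ and $r_{\gamma,i}\to0$. Thus $W(\theta)\to CW^*(\theta)$, where $W^*$ is the weight for $D^*$ and $C>0$ does not depend on $\theta$.

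The bounds $r_{DP,i}\le1/\alpha$ and $0\le r_{\gamma,i}\le1/\gamma$ make $W$ uniformly bounded. Dominated convergence gives $\int pW\to C\int pW^*$, and $C$ cancels on normalizing. $\square$

### A.2 Proof of the claims in Example 1

Let $\beta>0$ in case (a) and $\beta\ne0$ in case (b). In both cases, the formula for $G$ gives $2L_\omega(\theta)\log\omega\to1$. With $t=\max(\omega|\beta|-\delta_1,0)$, we have

$$
L_\omega(\theta)\le G(\delta_1-\omega|\beta|)\le\frac1{\log(e+t)}\le1,\qquad
\omega|\beta|\le(e+t)(1+|\delta_1|).
$$

Hence, for $\omega\ge1$,

$$
0\le L_\omega(\theta)\log\omega\le1+\log(1+|\delta_1|)+\big|\log|\beta|\big|.
$$

The right side is integrable under the prior. It is also integrable under $p(\theta|D^*)$, which is at most a constant times the prior. Dominated convergence gives $2Z_\omega\log\omega\to1$, so $L_\omega(\theta)/Z_\omega\to1$ and (1) holds. In case (a), both sides of (1) vanish when $\beta\le0$. $\square$
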